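# Greedy Hinge Trees for Convex Regression and Function Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A hinge tree is grown by fitting two joined hyperplanes near a cell and cutting the cell where they join. We study the version in which the hinge passes through the centroid of the cell and is fitted by least squares on an enlarged ellipsoid of inertia. Let the target be convex and bounded on a fixed enlargement of the domain, in any fixed dimension $M$. The tree with $K$ leaves then has squared error $O(K^{-4/M})$, the best possible order. No smoothness, lookahead, or pruning is needed. If $k$ simplices suffice for a piecewise linear fit with error $\epsilon$, then the tree needs $O(\epsilon^{-\delta}k)$ leaves, for every $\delta>0$. Given $N$ noisy values of a bounded convex function at uniform points of a cube, a sample version, with high probability, takes $O(N\log N)$ operations and attains the minimax rate up to a logarithmic factor. All constants depend on $M$.**

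***Index Terms*—Regression trees, hinging hyperplanes, greedy approximation, convex regression, anisotropic partitions.**

## I. Introduction

The maximum of two affine functions on $\mathbb R^M$ is a convex *hinge function*, and the hyperplane on which the two agree is its *hinge*. Breiman [4] introduced hinge functions as building blocks that are cheap to fit. He also proposed using the fitted hinge as the split in a regression tree, and he asked whether hinge fitting could be made to come reliably close to the global optimum. We take up that question for trees and convex targets.

A convex function may curve sharply in one direction and not at all in another, and it may have creases. An efficient partition then needs long, thin cells whose orientation varies from place to place. A greedy tree makes its early cuts before it has seen any of this, and it never takes them back. If it wastes even a constant factor at each level, the exponent in its rate is wrong.

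We show that one simple rule avoids this loss. Surround the cell by a fixed multiple of its ellipsoid of inertia, fit the least-squares hinge through the center, and cut along it. Section II describes the rule and the counting theorem on which the analysis rests.

Section III treats a convex $f$ that is bounded on a fixed enlargement of the domain. With $K$ leaves the squared error is $O(K^{-4/M})$. Unless the Hessian of $f$ is singular almost everywhere, the error is asymptotically within a constant factor of the least attainable on *any* partition into $K$ convex cells. At every accuracy $\epsilon$, the tree is also within a factor $O(\epsilon^{-\delta})$ of the smallest partition into simplices that attains it.

Section IV treats bounded convex regression with a uniform design on a cube and normal noise. With high probability, the tree is computed in $O(N\log N)$ operations and has squared error $O((\log N/N)^{4/(M+4)})$. It does better automatically on simpler targets. Open questions are in Section V, proofs in Appendix A, and the operation count in Appendix B.

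The closest earlier theorem that we know is that of Mirebeau and Cohen [18]. They proved that a greedy bisection of triangles is asymptotically optimal, up to a constant, for strictly convex $C^2$ functions of two variables. Our rule is different, and it needs no restriction on dimension, smoothness, or strictness of convexity. Hinge trees were developed by Ernst [8] and by Li, Lin, and Xu [16]. The approximation theorem in [16] concerns the class of all trees rather than the tree that is grown. Hannah and Dunson [12] proved consistency of an adaptive partitioning method for convex regression. Cattaneo, Chandak, and Klusowski [5] bounded the error of greedy oblique trees on sums of ridge functions by a constant over the depth, with faster rates under further assumptions.

That the order $K^{-4/M}$ is attainable by some partition goes back to Dudley [7]. Constructions of optimal size that are not greedy binary trees are given in [1], [2]. In regression the minimax rate is $N^{-4/(M+4)}$ [11]. For $M\ge5$, least squares over all convex functions misses it by a power of $N$ [14]. Kur and Putterman [15] attained it, up to logarithms, in time $N^{O(M)}$.

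Three borrowed ideas enter the proofs. Integration by parts under an elliptical design is familiar from dimension reduction, and underlies the tree splits of Li, Lue, and Chen [17]. Our sections are a version of Macbeath regions [3], [9], and we count them by passing to polar bodies, as in [1]. Treating fat and thin cells separately over a block of levels follows Chazelle's hierarchical cuttings [6].

## II. Choosing the Split

Write $|T|$ for volume and $B$ for the unit ball. A *cell* is a compact convex set with nonempty interior. Constants $c,C>0$ depend only on $M$ unless otherwise indicated. Put
$$\lambda=10(M+1),\qquad T^*=T+\lambda(T-T),\qquad \theta=\frac{M}{M+4}.$$
Let $e(T)$ be the minimum of $\int_T(f-\ell)^2$ over affine functions $\ell$.

### A. The Rule

Let $x_T$ and $\Sigma_T$ be the mean and covariance of the uniform distribution on $T$. Define coordinates $z$ by $x=x_T+\lambda\Sigma_T^{1/2}z$. The *window* $E_T$ is the ellipsoid $\|z\|\le1$. By [13, Theorem 4.1], in these coordinates
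$$B/\lambda\subset T\subset B/10. \tag{2.1}$$
In particular, $T\subset E_T\subset T^*$.

Let $\phi(z)=f(x)$, let $Z$ be uniform on $B$, and let $\mu=E|Z_1|$. A convex hinge function with hinge through $x_T$ has the form $\beta_0+\beta\cdot z+a|\Delta\cdot z|$, with $a\ge0$ and $\|\Delta\|=1$. Set
$$G_T(\Delta)=E\big[\phi(Z)(|\Delta\cdot Z|-\mu)\big],\qquad g(T)=\max_{\|\Delta\|=1}G_T(\Delta).$$
The function $|\Delta\cdot z|-\mu$ is orthogonal to all affine functions on $B$. So the hinge $\Delta$ lowers the mean squared error of the linear fit on the window by $\max(G_T(\Delta),0)^2/\operatorname{Var}|Z_1|$. The least-squares hinge is therefore a maximizer of $G_T$.

If $g(T)>0$, a *$\rho$-split* cuts $T$ along $\Delta\cdot z=0$, where $\Delta$ is any unit vector with $G_T(\Delta)\ge(1-\rho)g(T)$. Exact least squares is the case $\rho=0$. The *gain* of $T$ is $g(T)^2|T|$.

### B. Counting the Cells

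We take $f$ to be a closed convex function equal to $+\infty$ outside a bounded set. For $x$ in the interior of its domain and $h>0$, define the *section*
$$S_h(x)=\{v:\ f(x+v)+f(x-v)-2f(x)\le h\}.$$
This symmetric convex body is the natural shape for a cell at $x$ when the accuracy is $h$. A compact convex set $A$ in the interior of the domain is *$h$-flat* if $A-A\subset\frac12S_h(x)$ for every $x\in A$. Flatness passes to convex subsets and to larger $h$.

A hyperplane cut of $T$ into $T_-$ and $T_+$ is *$(\kappa,\tau)$-regular at level $s$* if $T$ is $s$-flat and there are a point $x\in T$, an affine function $u$ with $u(T)=[0,1]$, and a number $t\in[\kappa,1-\kappa]$ such that
$$u\le t+\tau\ \text{on }T_-,\qquad u\ge t-\tau\ \text{on }T_+,\qquad |\nabla u\cdot v|\le1/\kappa\ \text{ for }v\in S_s(x). \tag{2.2}$$
Thus the cut goes across a direction in which the cell is about as wide as the section. A regular cut stays regular if its level is lowered to any value at which $T$ is still flat.

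*Lemma 1:* There is a $\kappa=\kappa(M)>0$ with the following property. If $f$ is convex and bounded on $E_T$, then there is an $s$ with $g(T)\le s\le Cg(T)$ such that $e(T)\le s^2|T|$ and every $\rho$-split with $\rho\le\frac12$ is $(\kappa,C\sqrt\rho)$-regular at level $s$.

The section may extend far outside the window, and the algorithm never computes it. The hinge respects it nevertheless. Regular cuts can still produce slivers, but the next theorem shows that these cannot pile up.

*Theorem 1:* Given $M$ and $\kappa,\delta>0$, there are $\tau>0$ and $C=C(M,\kappa,\delta)$ such that the following holds for every convex $f$ as above. Suppose a finite tree has an $H$-flat root, and all its cuts are $(\kappa,\tau)$-regular at levels at least $h$, where $0<h\le H$. Then every $h$-flat subset of the root meets at most $C(H/h)^\delta$ leaves.

## III. Approximation Without Noise

Let $\Omega$ be a cell of volume one, and let $f$ be convex with $|f|\le1$ on $\Omega^*$. A Lipschitz convex function given only on $\Omega$ can be brought to this form by extension and scaling.

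Start from the single leaf $\Omega$, and repeatedly apply a $\rho$-split to a leaf of largest gain. When there are $K$ leaves, let $f_K$ be the least-squares affine fit on each. If all gains vanish, the fit is exact and we keep it for all larger $K$. Norms of functions are in $L^2(\Omega)$.

By Alexandrov's theorem, $f$ has a second-order expansion almost everywhere. Put
$$\Phi(f)=\Big(\int_\Omega(\det D^2f)^{2/(M+4)}\,dx\Big)^{(M+4)/M}.$$

*Theorem 2:* There is a $\rho_0=\rho_0(M)>0$ such that, for $\rho\le\rho_0$ and $f$ as above,

a) $\|f-f_K\|^2\le CK^{-4/M}$ for every $K$;

b) $\limsup_K K^{4/M}\|f-f_K\|^2\le C\Phi(f)$;

c) if each $\tilde f_K$ is affine on the cells of some partition of $\Omega$ into $K$ cells, then $\liminf_K K^{4/M}\|f-\tilde f_K\|^2\ge c\,\Phi(f)$.

When $\Phi(f)>0$, parts b) and c) place the greedy tree asymptotically within a constant factor of the global optimum. The next result is not asymptotic, and it also covers $\Phi(f)=0$.

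*Theorem 3:* For every $\delta>0$ there are $\rho_1>0$ and $C_\delta$, depending only on $M$ and $\delta$, such that the following holds for $\rho\le\rho_1$ and $f$ as above. Suppose $\Omega$ is partitioned into $k$ simplices, $\tilde f$ is affine on each, and $\|f-\tilde f\|\le\epsilon$, where $0<\epsilon\le1$. Then
$$\|f-f_K\|\le\epsilon\qquad\text{for all }K\ge C_\delta\,\epsilon^{-\delta}k.$$

The competing partition need not come from a tree, and $\tilde f$ need not be continuous. With exact splits, one tree serves for all $\delta$ and $\epsilon$.

## IV. Hinge Trees in Regression

Now let $f$ be convex with $|f|\le1$ on $[0,1]^M$. Nothing is assumed outside the cube. The data are
$$y_n=f(x_n)+\xi_n,\qquad n=1,\dots,N.$$
The $x_n$ are uniform on the cube, the $\xi_n$ are centered normal with variance at most one, and all are independent.

The procedure uses a finite set $\mathcal D$ of unit vectors and a threshold $\eta=L\log N/N$, with $L\ge1$.

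*Step 1:* Cut each axis at the points $\frac12(1+1/\lambda)^{-i}$, $i=0,1,\dots$, stopping at the first one that is at most $\eta$. Cut also at their mirror images about $\frac12$. This gives $O(\log^MN)$ boxes $Q$. Each has either $|Q|\le\eta$ or $Q^*\subset[0,1]^M$, so every window used below lies in the cube.

*Step 2:* Treat each box recursively. If $|T|\le\eta$, stop and predict zero on $T$. Otherwise let $z_n$ be the window coordinates of $x_n$, and maximize
$$\hat G_T(\Delta)=\frac1{N|E_T|}\sum_{x_n\in E_T}y_n(|\Delta\cdot z_n|-\mu)$$
over $\Delta\in\mathcal D$. If the maximum is at least $(\eta/|T|)^{1/2}$, split along the maximizer.

*Step 3:* If the maximum is smaller, make $T$ a leaf. Take an orthonormal basis $\psi_0,\dots,\psi_M$ of the affine functions in $L^2(T)$, and give $\psi_m$ the coefficient $N^{-1}\sum_{x_n\in T}y_n\psi_m(x_n)$. Truncate the fit to $[-1,1]$.

Call the result $\hat f$. Let $\epsilon_k(f)$ be the infimum of the $L^2$ errors of piecewise affine fits on partitions of the cube into $k$ simplices.

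*Theorem 4:* For each $M$ and $\delta>0$ there are $\mathcal D$, $L$, and $C_\delta$ such that the following holds under this model, for all $N\ge3$. With probability at least $1-1/N$, the procedure takes at most $C_\delta N\log N$ arithmetic operations, and
$$\|\hat f-f\|^2\le C_\delta\min\Big\{\Big(\frac{\log N}N\Big)^{4/(M+4)},\ \ N^\delta\inf_k\Big(\epsilon_k(f)^2+\frac kN\Big)\Big\}. \tag{4.1}$$
The bound (4.1) also holds for $E\|\hat f-f\|^2$.

If $f$ is a fixed maximum of finitely many affine functions, then $\epsilon_k(f)=0$ for some $k$, and the error is $O(N^{-1+\delta})$.

Suppose instead that $f(x)=f_0(Ux)$, where $U$ is an unknown $m\times M$ matrix of rank $m$ and $f_0$ is finite and convex on $\mathbb R^m$. Then the error is $O(N^{-4/(m+4)+2\delta})$, with a constant depending on $f$. To see this, grow an exact tree for $f_0$ on a large cube until all gains are below $1/N$. By Lemma 5 of Appendix A it has $O(N^{m/(m+4)})$ leaves. Each has $O(\log N)$ facets, because centroid cuts shrink volume geometrically [10]. Pull the leaves back to $[0,1]^M$, divide each into $O(\log^MN)$ simplices, and apply (4.1).

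## V. Conclusion

For convex targets in fixed dimension, the greedy rule of Section II attains the optimal exponent one hinge at a time. Several questions are left open.

1) We fit on an ellipsoid and force the hinge through the centroid. On an irregular cell, a variable that $f$ ignores can still be a useful regressor, and the proof of Lemma 1 fails. Is the unrestricted least-squares hinge, fitted on the cell itself, also optimal?

2) Theorem 1 uses compactness, so we have no numerical values for the constants, the tolerances, $\mathcal D$, or $L$. How must they depend on $M$?

3) For exact splits, can $\epsilon^{-\delta}$ in Theorem 3 be replaced by a power of $\log(1/\epsilon)$?

4) Can Theorem 4 be extended to an unknown design density, and can its logarithm be removed?

## Appendix A
## Proofs

*Proof of Lemma 1:* Use window coordinates. Subtracting an affine function changes neither $G_T$ nor the sections, so assume that $\phi\ge0$ everywhere and $\phi(0)=0$. Put $J=E\phi(Z)$ and $s=2^{M+1}J$. Write $G=G_T$ and $g=g(T)$.

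Clearly $g\le J$. For the reverse bound, let $R=\|Z\|$ and $\psi(R)=E[\phi(Z)\mid R]$. The average of $G$ over the unit sphere is $c\operatorname{Cov}(\psi(R),R)$. By convexity $\psi(R)/R$ is nondecreasing. Chebyshev's association inequality, under the law weighted by $R$, gives $E[\psi R]\,ER\ge E\psi\,ER^2$. Hence $g\ge cJ$.

For $\|z\|\le\frac12$, the value $\phi(z)$ is at most the average of $\phi$ over $z+B/2$, so $\phi(z)\le2^MJ$. By (2.1), $T+2(T-T)\subset B/2$. Thus $e(T)\le s^2|T|$, and if $J>0$, then $T$ is $s$-flat.

Now let $G(\Delta)\ge(1-\rho)g>0$. With $w(z)=(1-\|z\|^2)/2$, define the vectors
$$a=E[\phi(Z)\,Z\operatorname{sgn}(\Delta\cdot Z)],\qquad d=E[\nabla\phi(Z)\,w(Z)\operatorname{sgn}(\Delta\cdot Z)].$$
We prove three facts about $d$.

*The component of $d$ orthogonal to $\Delta$ is small.* For unit $v$, let $F(v)=E[\phi(Z)|v\cdot Z|]=G(v)+\mu J$. Its maximum $F_{\max}$ is at most $J$. Since $a\cdot v\le F(v)$, we have $\|a\|\le F_{\max}$. Also $a\cdot\Delta=F(\Delta)\ge F_{\max}-\rho J$. So the component of $a$ orthogonal to $\Delta$ has length at most $\sqrt{2\rho}\,J$. Integration by parts in directions orthogonal to $\Delta$, using $\nabla w=-z$, shows that $d$ has the same orthogonal component.

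*The component along $\Delta$ is large.* Write $z=z'+t\Delta$ with $z'\perp\Delta$, and put
$$\phi_1(z)=\tfrac12[\phi(z'+t\Delta)+\phi(z'-t\Delta)]-\phi(z')\ge0.$$
Integration by parts in $t$ gives $d\cdot\Delta=E[\phi_1|t|]$. By symmetry,
$$G(\Delta)=E[\phi_1(|t|-\mu)]+\operatorname{Cov}(\phi(Z'),|t|).$$
The covariance is nonpositive, because $\phi$ is nondecreasing along rays, $Z'$ is spherically symmetric, and $E[|t|\mid Z']$ is a decreasing function of $\|Z'\|$. Hence $d\cdot\Delta\ge G(\Delta)\ge cJ$.

*The vector $d$ is bounded on the section.* If $v\in S_s(0)$, then $\phi(\pm v)\le s$. By convexity,
$$\pm\nabla\phi(z)\cdot v\le\phi(\pm v)-\phi(z)+\nabla\phi(z)\cdot z\le s+\nabla\phi(z)\cdot z.$$
Moreover $E[w\nabla\phi\cdot Z]=E[\phi(\|Z\|^2-Mw)]\le J$. Therefore $|d\cdot v|\le s+J$.

It follows that $\Delta_0=d/(d\cdot\Delta)$ satisfies $\|\Delta_0-\Delta\|\le C\sqrt\rho$, and that $|\Delta_0\cdot v|\le C$ on $S_s(0)$. Let $u$ be $\Delta_0\cdot z$, shifted and scaled to have range $[0,1]$ on $T$. By (2.1), condition (2.2) holds with $x=x_T$, $t=u(0)$, $\tau=C\sqrt\rho$, and a $\kappa$ depending only on $M$. □

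The second difference of $f$ is convex in $v$ and vanishes at $v=0$. Hence
$$S_h(x)\subset S_{th}(x)\subset tS_h(x),\qquad t\ge1. \tag{A.1}$$

*Lemma 2:*

a) If $y\in x+\frac12S_h(x)$, then $\frac14S_h(x)\subset S_h(y)\subset3S_h(x)$.

b) If $V=S_H(x_0)$ and $h\le H$, then
$$\int_{x_0+\frac34V}\frac{dx}{|S_h(x)|^2}\le\frac{C(H/h)^M}{|V|}.$$

c) If $h\le H$, every $H$-flat set is covered by at most $C(H/h)^{M/2}$ sets that are $h$-flat.

*Proof:* a) Let $S=S_h(x)$. Subtract a supporting affine function at $x$, so that $f\ge0$, $f(x)=0$, and $f\le h$ on $x+S$. For $v\in S/2$, the second difference at $y$ is at most $2h$. With (A.1), this gives the first inclusion.

If $v\in S_h(y)$, then $f(y+v)+f(y-v)\le2h$, because $f(y)\le h/2$. The point $y'=x-2(y-x)$ lies in $x+S$, and $x\pm\frac23v=\frac23(y\pm v)+\frac13y'$. So $\frac23v\in S_{2h}(x)\subset2S$.

b) Write $S=S_h(x)$, with norm $\|\cdot\|_S$ and polar body $S^\circ$. By John's theorem, $c\le|S||S^\circ|\le C$. Consider the approximate subdifferential
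$$Y(x)=\{p:\ f(x+v)\ge f(x)+p\cdot v-h\ \text{ for all }v\}.$$
Its support function at $v$ is $\inf_{t>0}[f(x+tv)-f(x)+h]/t$ [19, Section 23].

Normalize $f$ as in a), and let $\|v\|_S=1$. Since $2v\notin S$, one of $f(x\pm2v)$ exceeds $h/2$. For that sign the support function is at least $h/4$, and for the other it is nonnegative. Thus $Y-Y\supset(h/4)S^\circ$. If $p_0$ is the centroid of $Y$, then $Y-Y\subset(M+1)(Y-p_0)$. With $c_1=1/(8M+8)$, the set
$$P(x)=\{p:\ p+c_1hS^\circ\subset Y(x)\}$$
therefore contains $p_0+c_1hS^\circ$. So $|P(x)|\ge ch^M/|S_h(x)|$. For $p\in P(x)$ and all $v$,
$$f(x+v)-f(x)-p\cdot v\ge-h+c_1h\|v\|_{S_h(x)}. \tag{A.2}$$

Suppose $p\in P(x)\cap P(y)$. Adding (A.2) at $x$ with $v=y-x$ to (A.2) at $y$ with $v=x-y$ gives
$$\|x-y\|_{S_h(x)}+\|x-y\|_{S_h(y)}\le2/c_1.$$
Subtract an affine function with slope $p$ so that $\inf f=0$. Then $f(x),f(y)\le h$, and $f\le3h$ on both $x+S_h(x)$ and $y+S_h(y)$. With $a=c_1/2$, the point $y'=x-a(y-x)$ lies in $x+S_h(x)$, and $x=(ay+y')/(1+a)$. By convexity, $f\le3h$ on $x+\frac a{1+a}S_h(y)$. Hence $S_h(y)\subset CS_h(x)$.

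For fixed $p$, choose one such $y$. Every $x$ with $p\in P(x)$ lies in $y+CS_h(y)$ and has $|S_h(x)|\ge c|S_h(y)|$. Consequently
$$\int_{\{x:\,p\in P(x)\}}\frac{dx}{|S_h(x)|}\le C. \tag{A.3}$$

Finally, normalize $f$ at $x_0$, so that $0\le f\le H$ on $x_0+V$. For $x\in x_0+\frac34V$ we have $P(x)\subset Y(x)\subset8HV^\circ$. Integrate (A.3) over $p\in8HV^\circ$ and interchange the integrals to obtain b).

c) Let $Q$ be $H$-flat and $x_0\in Q$, so that $Q\subset x_0+V/2$. Put $a=1/208$, and consider disjoint sets $x_i+aS_h(x_i)$ with $x_i\in Q$. By a), they lie in $x_0+\frac34V$, and the integral of $1/|S_h(x)|$ over each is at least $(a/3)^M$. By b) and the Cauchy–Schwarz inequality, there are at most $C(H/h)^{M/2}$ of them.

Take a maximal such family. For $x\in Q$, the set $x+aS_h(x)$ meets some member. Then a) gives $S_h(x)\subset12S_h(x_i)$, so $x\in x_i+S_h(x_i)/16$. These last sets cover $Q$, and they are $h$-flat by a). □

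*Lemma 3:* Let $r\ge1$ and $\tau\le\kappa/4$. A tree with an $h$-flat root, whose cuts are $(\kappa,\tau)$-regular at levels at least $h/r$, has depth at most $D=D(M,\kappa,r)$.

*Proof:* Let $S=S_h(x)$ for a point $x$ of the root. By Lemma 2a) and (A.1), the function $u$ of every cut satisfies
$$|\nabla u\cdot v|\le4r/\kappa,\qquad v\in S. \tag{A.4}$$
Put $\zeta=\kappa^2/(32r)$, and associate with each node $T$ the body $T+\zeta S$. On $T_-+\zeta S$ we have $u\le1-5\kappa/8$. Contract $T+\zeta S$ by the factor $\kappa/4$ about a point of $T$ where $u=1$. On the image, $u\ge1-\kappa/2$. Thus
$$|T_-+\zeta S|\le\big(1-(\kappa/4)^M\big)|T+\zeta S|,$$
and the same holds for $T_+$. All these volumes lie between $\zeta^M|S|$ and $|S|$, which bounds the depth. □

Given $\omega>0$, call an $h$-flat cell $T$ *thin* at level $h$ if $|T|\le\omega|S_h(x)|$ for some $x\in T$. Otherwise call it *fat*. The next lemma says that, over a block of levels, a thin cell behaves like a cell of lower dimension.

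*Lemma 4:* Assume Theorem 1 in dimensions below $M$. Given $\kappa,\delta>0$, there are $r\ge2$, $\omega>0$, and $\tau\in(0,\kappa/4]$ with the following property. Suppose the root of a tree is thin at level $h$, and its cuts are $(\kappa,\tau)$-regular at levels at least $h/r$. Then the tree has at most $r^{(M-1)/2+\delta}$ leaves, and each $(h/r)$-flat subset $A$ of the root meets at most $r^\delta$ of them.

*Proof:* Apply Theorem 1 with exponent $\delta/2$, together with Lemma 2c), in each dimension below $M$. This lets us fix $r$ so large that both conclusions hold in those dimensions whenever $\tau=0$, whether or not the root is thin.

Suppose that for this $r$ there are counterexamples, indexed by $\nu$, with $\omega_\nu,\tau_\nu\to0$. Let $x$ be the point witnessing thinness of the root $T_\nu$. Change variables affinely, subtract a supporting function, and scale, so that
$$h=1,\qquad x=0,\qquad B\subset S_1(0)\subset\sqrt M B,\qquad f_\nu\ge0=f_\nu(0).$$
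All levels can be taken in $[1/r,1]$. By (A.4), the gradients $\nabla u$ are uniformly bounded. Redefine $f_\nu$ to be $+\infty$ outside $2\sqrt MB$. This leaves it unchanged on $T_\nu+2(T_\nu-T_\nu)$ and only shrinks sections, so flatness and regularity are preserved.

By Lemma 3 the depth is bounded. We may therefore pass to a subsequence along which:

- the trees have the same combinatorial form, and the same leaves meet $A_\nu$;
- all nodes and the sets $A_\nu$ converge in the Hausdorff metric;
- the data $(s,x,u,t)$ of each cut converge;
- $f_\nu$ epi-converges to a closed convex function $f_\infty$.

If it is the leaf count that fails, take $A_\nu$ to be a point. Epi-convergence gives $f_\infty(y)\le\liminf f_\nu(y_\nu)$ whenever $y_\nu\to y$. It also gives locally uniform convergence in the interior of the domain of $f_\infty$ [20, Theorems 7.6 and 7.17].

Since $0\le f_\nu\le1$ on $T_\nu+B/2$, the limiting root lies in that interior. The two convergence properties then show that each flatness condition passes to the limit.

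The last condition in (2.2) also passes to the limit. Let $v$ be in the section $S_s(x)$ of $f_\infty$, and let $0<a<1$. The points $x\pm av$ are interior, and the second difference at $av$ is at most $as<s$. So $av$ lies in the corresponding section of $f_\nu$ for large $\nu$. This gives $a|\nabla u\cdot v|\le1/\kappa$, and we let $a\to1$.

The limits of two children cover the limit of their parent, and they lie in $\{u\le t\}$ and $\{u\ge t\}$ respectively. On the parent, $u$ has range $[0,1]$, and $0<t<1$. So the children are exactly the two sides of a hyperplane cut, and they have the dimension of the parent.

Since $|T_\nu|\to0$, the limiting root has dimension below $M$. Restrict $f_\infty$ to its affine hull, which again only shrinks sections. We obtain a tree of lower dimension with $(\kappa,0)$-regular cuts at levels at least $1/r$. It has as many leaves as the counterexamples, and at least as many of them meet the limiting set $A$. This contradicts the choice of $r$. □

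*Proof of Theorem 1:* We use induction on $M$. In dimension zero there are no cuts. In dimension $M$, take $r,\omega,\tau$ from Lemma 4 and $D$ from Lemma 3, and put $h_j=Hr^{-j}$.

Define the $j$th *generation* $\mathcal G_j$ by descending each branch to the first node that is $h_j$-flat or is a leaf. Each generation partitions the root, and $\mathcal G_{j+1}$ refines $\mathcal G_j$. Every cut above $\mathcal G_{j+1}$ has level greater than $h_{j+1}$. So each member of $\mathcal G_j$ has at most $2^D$ successors in $\mathcal G_{j+1}$, and Lemma 4 applies to the thin members. A member that is not $h_j$-flat is a leaf and is its own sole successor.

Let $A$ be $h$-flat, and define $j_0$ by $h_{j_0+1}<h\le h_{j_0}$. Let $m_j$ be the number of members of $\mathcal G_j$ that meet $A$. Fix $y\in A$ and $j\le j_0$. By Lemma 2a), a fat member that meets $A$ lies in $y+2S_{h_j}(y)$ and has volume at least $\omega4^{-M}|S_{h_j}(y)|$. There are at most $8^M/\omega$ such members. Therefore
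$$m_{j+1}\le r^\delta m_j+2^D8^M/\omega,\qquad j<j_0.$$
Since $m_0=1$, this gives $m_{j_0}\le C(M,\kappa,\delta)(H/h)^\delta$. By Lemma 3, each member of $\mathcal G_{j_0}$ contains at most $2^D$ leaves. □

Lemma 4 now holds unconditionally. We use it, together with Theorem 1, to count splits of large gain.

*Lemma 5:* Let $|\Omega|\le1$, and let $f$ be convex with $|f|\le1$ on $\Omega^*$. Suppose a tree with root $\Omega$ and $K$ leaves is made of $\rho$-splits, each at a node of gain at least $\eta>0$.

a) If $\rho\le\rho_0(M)$, then $K\le C(1+(|\Omega|/\eta)^\theta)$. For fixed $f$ and $\Omega$, also $\eta^\theta K\le C\Phi(f)^\theta+o(1)$ as $\eta\to0$.

b) Suppose $\Omega$ is covered by $k$ simplices $\sigma$ in the domain of $f$, with total volume at most one and $\sum e(\sigma)\le\epsilon^2$. If $\rho\le\rho_1(M,\delta)$ and $\eta\le\frac12$, then
$$K\le C_\delta\,\eta^{-\delta}\big(k+k^{1-\theta}(\epsilon^2/\eta)^\theta\big).$$

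*Proof:* The root is $4$-flat. By Lemma 1 the cuts are regular, with $\tau$ as small as required if $\rho$ is small, and their levels satisfy $s^2|T|\ge\eta$. Take $r,\omega$ from Lemma 4 with exponent $\frac14$, and form the generations with $H=4$.

Call a pair $(j,T)$ *live* if $T\in\mathcal G_j$ is $h_j$-flat and $h_j^2|T|\ge\eta$. The predecessor of a live pair is live. If $(j,T)$ is not live, then either $T$ is a leaf, or $T$ is $h_j$-flat and all cuts inside it have level above $h_j$. In both cases it contains at most $2^D$ leaves. Hence
$$K\le C\big(1+\#\{\text{live pairs}\}\big). \tag{A.5}$$

a) By scaling, assume $|\Omega|=1$. Charge each live pair to its nearest fat ancestor pair, counting itself, or to the root if there is none.

Consider a pair $(j,T)$ that receives charges, and put $b=h_j^2|T|$. By Lemma 4 and by comparing volumes, the number of pairs charged to it from generation $j+l$ is at most
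$$\min\big\{2^Dr^{l(2M-1)/4},\ br^{-2l}/\eta\big\}.$$
Because $(1-\theta)M/2=2\theta$, we can choose $0<\alpha<\theta$ with $(1-\alpha)(2M-1)/4<2\alpha$. Bound the minimum by the geometric mean with weights $1-\alpha$ and $\alpha$, and sum over $l$. The total charge is at most $C(b/\eta)^\alpha$.

Define
$$b_j(x)=h_j^2|S_{h_j}(x)|,\qquad\gamma_j(x)=h_j^{M/2}/|S_{h_j}(x)|,$$
so that $b_j^\theta/|S_{h_j}|=\gamma_j^{1-\theta}$. At every point $x$ of a fat cell $T\in\mathcal G_j$ we have $\omega|S_{h_j}(x)|<|T|\le|S_{h_j}(x)|$. Spread the charge of each fat cell uniformly over the cell. Then (A.5) gives
$$\eta^\theta K\le C(\eta^\theta+\eta^{\theta-\alpha})+C\int_\Omega\ \sum_{j:\,b_j(x)\ge\eta}\Big(\frac\eta{b_j(x)}\Big)^{\theta-\alpha}\gamma_j(x)^{1-\theta}\,dx. \tag{A.6}$$

Since $b_{j+1}\le b_j/r^2$, the weights $(\eta/b_j)^{\theta-\alpha}$ in (A.6) sum to at most $C$ at each $x$. So the terms with $\gamma_j\le1$ contribute at most $C$.

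Next take the terms with $2^l<\gamma_j\le2^{l+1}$, where $l\ge0$. For these, $b_j(x)$ is within a factor of two of $2^{-l}h_j^{2+M/2}$. Their weights are thus bounded by numbers that do not depend on $x$ and whose sum over $j$ is at most $C$. Lemma 2b) gives $\int_\Omega\gamma_j^2\le C$. These terms therefore contribute at most $C2^{-l}$, uniformly in $\eta$. Summing over $l$ proves the first assertion.

At a point where $f$ has a second-order expansion, fix $a>0$. For small $h$, the section $S_h(x)$ contains $\{v:v^t(D^2f(x)+aI)v\le h\}$. So $\limsup_j\gamma_j(x)\le C(\det D^2f(x))^{1/2}$. As $\eta\to0$, the weight of each fixed $j$ tends to zero. By the reverse Fatou lemma, the contribution of the terms with $\gamma_j\le2^l$ has limit superior at most
$$C\int_\Omega(\det D^2f)^{(1-\theta)/2}=C\Phi(f)^\theta.$$
The other terms contribute at most $C2^{-l}$. Let $l\to\infty$.

b) Subdivide each simplex $\sigma$ by confining each barycentric coordinate between consecutive powers of $(1+1/\lambda)^{-1}$. This gives $O(\log^{M+1}(1/\eta))$ cells $Q$ that cover $\sigma$ except for a set of volume $C\eta|\sigma|$. Each satisfies $Q^*\subset\sigma$.

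A convex function $\psi$ on $B$ satisfies $\sup_{B/2}|\psi|\le CE|\psi(Z)|$. The upper bound on $\psi$ follows by averaging. The lower bound follows by averaging $\psi(z)\ge2\psi(z+v)-\psi(z+2v)$ over $\|v\|\le\frac14$. Apply this on $E_Q$ to $f$ minus its affine fit on $\sigma$. It shows that $Q$ is $h$-flat for all $h\ge H_Q$, where $H_Q^2|Q|=Ce(\sigma)$.

Live pairs have $h_j\ge\sqrt\eta$, so they occur in $O(\log(1/\eta))$ generations. Fix one of these. Apply Theorem 1 to the tree truncated at $\mathcal G_j$, and use Lemma 2c). At most $C_\delta\eta^{-\delta/2}(1+(H_Q/h_j)^{M/2})$ members of $\mathcal G_j$ meet $Q$. Live members have volume at least $\eta/h_j^2$, so
$$\sum_{T\text{ live}}\frac{|T\cap Q|}{|T|}\le C_\delta\eta^{-\delta/2}\min\Big\{1+\Big(\frac{H_Q}{h_j}\Big)^{M/2},\ \frac{h_j^2|Q|}\eta\Big\}\le C_\delta\eta^{-\delta/2}\Big(1+\Big(\frac{e(\sigma)}\eta\Big)^\theta\Big).$$
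The last step uses the geometric mean with weights $1-\theta$ and $\theta$. The uncovered set has volume at most $C\eta$, so it contributes at most $C$ to the corresponding sum.

Summing over all $Q$ and all generations bounds the number of live pairs. The logarithms are absorbed by another factor $\eta^{-\delta/2}$, and Hölder's inequality gives $\sum e(\sigma)^\theta\le k^{1-\theta}\epsilon^{2\theta}$. Now use (A.5). □

*Proof of Theorem 2:* For each $i\le K$, take the largest gain among the leaves of the tree with $i$ leaves. Let $\eta_K$ be the least of these numbers. All of the first $K-1$ splits have gain at least $\eta_K$. At some stage all leaves had gain at most $\eta_K$, and refinement cannot increase the error. So, by Lemma 1,
$$\|f-f_K\|^2\le CK\eta_K=CK^{-4/M}(K\eta_K^\theta)^{1/\theta}. \tag{A.7}$$
If $\eta_K=0$, the fit is exact. Otherwise, since gains are bounded, Lemma 5a) gives $K\eta_K^\theta\le C$. This proves a) and shows that $\eta_K\to0$. The second assertion of Lemma 5a) then gives b).

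For c), let $q$ be a nonnegative quadratic form and $T$ a cell. The root mean square distance on $T$ from $q$ to the affine functions is at least $c_0\max_{T-T}q$, with $c_0=c_0(M)$. This follows from (2.1) and the equivalence of norms on quadratic polynomials.

Put $q_x(v)=\frac12v^tD^2f(x)v$. Let $\Omega_m$ be the set of $x\in\Omega$ at which $D^2f(x)\ge I/m$ and the remainder in the second-order expansion is at most $c_0q_x(v)/2$ in absolute value for $\|v\|\le1/m$. These sets increase to $\{\det D^2f>0\}$, up to a null set.

Suppose $x\in T\cap\Omega_m$ and $\operatorname{diam}T\le1/m$. With $R=\max_{T-T}q_x$, we have $e(T)\ge cR^2|T|$ and $|T|\le CR^{M/2}(\det D^2f(x))^{-1/2}$. Therefore
$$e(T)^\theta\ge c|T|(\det D^2f(x))^{2/(M+4)}. \tag{A.8}$$
If instead $\operatorname{diam}T>1/m$, contract $T$ about $x$ to diameter $1/m$. The same estimate gives $e(T)\ge c(m,\Omega)|T|$.

Along any sequence of partitions with error tending to zero, the cells of the second kind thus have total volume tending to zero. Sum (A.8) over the cells of the first kind, and use $\sum e(T)^\theta\le K^{1-\theta}(\sum e(T))^\theta$. This gives
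$$\liminf_K\big(K^{4/M}\|f-\tilde f_K\|^2\big)^\theta\ge c\int_{\Omega_m}(\det D^2f)^{2/(M+4)}.$$
Let $m\to\infty$. □

*Proof of Theorem 3:* Suppose $K\ge k$ and $\|f-f_K\|>\epsilon$. Theorem 2a) gives $K\le C\epsilon^{-M/2}$. By (A.7), all splits have gain at least $\eta=c\epsilon^2/K$, and $\eta\ge c\epsilon^{2+M/2}$. Lemma 5b), with exponent $\delta'$, gives
$$K\le C_{\delta'}\eta^{-\delta'}k^{1-\theta}K^\theta.$$
Choose $\delta'=\delta(1-\theta)/(2+M/2)$. Then $K\le C_\delta\epsilon^{-\delta}k$. □

*Proof of Theorem 4:* Here constants may depend on $\delta$. We may assume $\eta\le\frac12$, since bounded $N$ is covered by enlarging $C_\delta$. Fix $\rho\in(0,\frac12]$ small enough for both parts of Lemma 5, with exponent $\delta/2$ in part b).

In the notation of the proof of Lemma 1,
$$|G_T(\Delta)-G_T(\Delta')|\le J\|\Delta-\Delta'\|\le Cg(T)\|\Delta-\Delta'\|.$$
So there is a finite net $\mathcal D$, independent of $f$ and $T$, with $\max_{\mathcal D}G_T\ge(1-\rho/2)g(T)$.

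A cut through the centroid leaves at most the fraction $1-1/e$ of the volume on either side [10]. The depth is therefore $O(\log N)$. The nodes that the procedure could possibly produce form a nonrandom family of size $N^{O(1)}$, with an exponent independent of $L$.

Each $\hat G_T(\Delta)$ is an average of independent variables with mean $G_T(\Delta)$ and $m$th absolute moment at most $m!\,C^m|T|^{1-m}$. Apply Bernstein's inequality and a union bound. With probability at least $1-1/(2N)$, for all possible nodes with $|T|>\eta$ and all $\Delta\in\mathcal D$,
$$|\hat G_T(\Delta)-G_T(\Delta)|\le C_1\Big(\frac{\log N}{N|T|}\Big)^{1/2}=\frac{C_1}{\sqrt L}\Big(\frac\eta{|T|}\Big)^{1/2},$$
where $C_1$ does not depend on $L$. By (2.1), $|\psi_m|\le C|T|^{-1/2}$ on $T$. So the same event can include the statement that every coefficient in Step 3 is within $C\sqrt\eta$ of its mean.

Choose $L$ so that $C_1/\sqrt L\le\rho/8$, and work on this event. At a node that is split, $g(T)\ge\frac12(\eta/|T|)^{1/2}$. The chosen $\Delta$ then has
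$$G_T(\Delta)\ge(1-\rho/2)g(T)-\tfrac\rho4(\eta/|T|)^{1/2}\ge(1-\rho)g(T).$$
So every split is a $\rho$-split of gain at least $\eta/4$. At a leaf with $|T|>\eta$ the gain is at most $C\eta$, and Lemma 1 gives $e(T)\le C\eta$. A leaf with $|T|\le\eta$ has squared error at most $\eta$. Truncation cannot increase the error. If there are $K$ leaves in all, it follows that
$$\|\hat f-f\|^2\le C\eta K.$$

The boxes of Step 1 satisfy $\sum_Q|Q|^\theta\le C$, because their side lengths decrease geometrically. Lemma 5a), applied in each box that is split, gives
$$K\le C(\log^MN+\eta^{-\theta}). \tag{A.9}$$
This proves the first bound in (4.1). Lemma 5b), applied in each box with the same simplices, gives
$$\eta K\le C(\log N)^M\eta^{-\delta/2}\big(k\eta+\epsilon_k(f)^2\big)$$
for every $k$, which proves the second. Off the event, the squared error is at most $4$, so the bound on the expectation follows. The operation count is given next. □

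## Appendix B
## The Cost of Growing the Tree

We count arithmetic operations, comparisons, and square roots, with $M$ and $\delta$ fixed. The Cholesky factor may be used for $\Sigma_T^{1/2}$. Regard the grid of Step 1 as a tree of axis-parallel cuts of depth $O(\log N)$.

Windows of children need not lie in the window of their parent, but the sets $T^*$ are nested. Let $E_T^+$ be the ellipsoid $\|z\|\le\lambda$. By (2.1), it contains $T^*$ and has volume at most $C|T|$. Give the root the list of all data points. Give each other node with $|T|>\eta$ those points of its parent's list that lie in $E_T^+$. By induction, this list includes all data points in $T^*$, and hence all those in $E_T$.

By the binomial tail bound and the same union bound as before, with probability at least $1-1/(2N)$ every such list has at most $CN|T|$ points. Evaluating $\hat G_T$ on $\mathcal D$, fitting a leaf, and passing the list to the children then cost $O(N|T|)$. Nodes at the same depth have total volume at most one, so these steps cost $O(N\log N)$ altogether.

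Each node is a polytope with $O(\log N)$ facets. Its volume, centroid, and covariance are found by triangulation in $(\log N)^{O(1)}$ operations. By (A.9) there are $O(N^\theta)$ nodes, so this work is $o(N)$. This completes the proof of Theorem 4.
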